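# Frozen Latent Contextual Bandits and the Number of Retrainings They Need

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Contextual Bandits serve each new user with a model that was trained on earlier users and is frozen when the user arrives. We determine what freezing costs. We consider $U$ users with $L\ge d^2$ interactions each, $N$ latent linear classes in $\mathbb R^d$ that arrive in an arbitrary fixed order, Gaussian noise, a fixed number of arms, and training on finished sessions. For every fixed pattern of retraining and interleaving, we find the minimax regret up to logarithmic factors.

When $U\ge Nd$ and $d$ exceeds those logarithmic factors, we also find how many retrainings are necessary and sufficient for regret of about $\sqrt L$ per user. With i.i.d. contexts the answer is about $N\sqrt d$ if retraining times are fixed in advance, and about $N$ if the data may trigger them. With arbitrary contexts it is about $Nd$ either way. Our algorithms need no class separation or eigenvalue condition, but they are not computationally efficient.

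## 1 Introduction

A recommender system learns at two speeds. It adapts to a new user within a session, and from time to time it retrains a shared model on earlier sessions. Latent Contextual Bandits (LCB) [Zhou and Brunskill, 2016] has this form. It learns $N$ user classes from the logs and runs a bandit over the corresponding policies for each new user. With $K$ arms, its regret bound is $O(\sqrt{KL\ln N})$ per user once there are enough users.

That analysis retrains after every user. The same paper suggests retraining in batches, and handling interleaved users by fixing the model at each arrival. Both changes leave users with a stale model. In the extreme case nobody benefits from anyone else's data, and each user pays about $\sqrt{dL}$. We ask how stale the model can be before the rate $\sqrt L$ is lost, whatever algorithm is used.

We answer with lower bounds, and with algorithms that match them up to logarithmic factors for fixed $K$, under the assumptions of Section 2.1. The answer depends on the schedule only through the sizes of its unions of antichains. An antichain is a set of users none of whom is served with data from another.

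Later work on latent bandits treats given models [Hong et al., 2020], models learned offline [Kausik et al., 2024], and clusters of recurring users [Pal et al., 2023]. We know of no earlier tight bounds for frozen latent models. The closest results concern one shared parameter, with no learning from rewards between updates. There, about $d\log T$ updates suffice over $T$ rounds with arbitrary contexts, and $O(\log\log T)$ suffice with i.i.d. contexts [Abbasi-Yadkori et al., 2011; Ruan et al., 2021; Yu and Oh, 2026]. Staleness also resembles delay, whose cost is typically additive in stochastic problems and multiplicative in adversarial ones [Joulani et al., 2013]. Running parallel copies [Weinberger and Ordentlich, 2002] of SquareCB [Foster and Rakhlin, 2020] shows that about $Nd$ retrainings suffice in our problem.

To go below $Nd$ on a fixed schedule, we serve familiar users at cost $\sqrt L$ and unfamiliar users at cost $\sqrt{dL}$, without knowing which is which. Such adaptation is impossible for general policy classes [Marinov and Zimmert, 2021]. For linear models we use the fact that an error can be detected long before it can be estimated [Kong and Valiant, 2018], which Foster et al. [2019] applied to bandit model selection. When exploration is limited to cost $\sqrt L$, a model with total squared error $E$ causes regret of at most about $E\sqrt L$. A chi-square test notices the error at $E\approx\sqrt d$, just when learning from scratch becomes worthwhile.

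## 2 Our Approach

### 2.1 Problem Formulation

Throughout, $K\ge2$, $U\ge N\ge2$ and $L\ge d^2$, and the algorithm knows these numbers. User $u$ has an unknown class $c_u\in[N]$. The class sequence is arbitrary and fixed in advance. Class $h$ has an unknown vector $\beta_h$ in the unit ball of $\mathbb R^d$ and an unknown noise variance $\sigma_h^2\le1$.

In each of a user's $L$ rounds, the algorithm sees a context $x=(x_1,\dots,x_K)$ of vectors in the unit ball. It pulls an arm $a$ and receives $\beta_{c_u}^\top x_a$ plus independent $\mathcal N(0,\sigma_{c_u}^2)$ noise. The gap of arm $a$ is $\mathrm{gap}(a)=\max_{a'}\beta_{c_u}^\top(x_{a'}-x_a)$. The *regret* is the expected sum of the gaps of all pulled arms.

Contexts are *stationary* if they are i.i.d. from one unknown distribution. They are *drifting* if they form an arbitrary sequence fixed in advance.

Number the users in the order in which their sessions end. A *schedule* assigns to each user an integer $0\le s(u)<u$. The *snapshot* of $u$ consists of the logs of users $1,\dots,s(u)$. A *frozen algorithm* serves $u$ using only this snapshot, the index $u$, the user's own history, and shared randomness. Thus training uses finished sessions only. A fixed schedule may be known to the algorithm.

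We say that $u$ *sees* $v$ if $v\le s(u)$. This is a strict partial order. Define
$$\alpha_k=\text{the largest number of users in a union of }k\text{ antichains}.$$

When users come one at a time, a *batch* is a maximal run of users with the same snapshot. With *triggered* retraining, the algorithm decides after each user whether to start a new batch. This decision may use any computation on all finished logs. We count only the replacements of the model that serves users.

### 2.2 Staged Elimination with an Alarm

We now describe our algorithm for stationary contexts. It narrows the arm set in stages, as in Auer [2002]. Let $\ell=10\ln(2UKL)$ and $\Lambda=C_0\ell$, where $C_0$ is a large absolute constant. Put
$$\rho=\max\{1,\sqrt{Nd/U}\},\quad R=\lceil\rho\sqrt{KL\Lambda}\rceil,\quad R'=\lceil\sqrt{dKL\Lambda}\rceil,\quad \tau=\rho\sqrt d\,\Lambda .$$
Note that $\sqrt d\,\Lambda\le\tau\le d\Lambda$. We assume $R\le L/8$, since otherwise any algorithm has regret at most $16RU$, which meets our bounds.

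Let $\varepsilon_m=2^{-m}$, $n_m=R2^m$ and $n'_m=R'2^m$. Let $J$ be the number of integers $m\ge0$ with $n_m\le L/8$. Let $\mathcal G$ be a $1/L$-net of the unit ball with $\ln|\mathcal G|\le d\ell$. The *lag* $\kappa\ge2$ is an absolute constant, chosen in Lemma 4.

Let $W$ map contexts to nonempty sets of arms. To *probe* $W$ in round $t$, draw $a_t$ uniformly from $[K]$. If $a_t\in W(x_t)$, pull it and record its feature $\phi_t=x_{t,a_t}$ and reward $r_t$. Otherwise pull any arm of $W(x_t)$ and discard the reward.

> **Algorithm 1 (serving one user).** Set $A_m(x)=[K]$ for $m\le0$. For $m=0,\dots,J-1$:
>
> 1. Set $W_m=A_{m-\kappa}$ and probe $W_m$ for $n_m$ rounds.
> 2. Let $g_m$ be the vector of the level-$m$ candidate with the lowest score (Section 2.4).
> 3. If $n'_m\le L/8$ and every candidate has test value above $\tau$, raise an *alarm*. In that case probe $W_m$ for $n'_m$ more rounds, and replace $g_m$ by the least-squares fit in $\mathcal G$ to those rounds.
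> 4. Set $A_{m+1}(x)=\{a\in A_m(x):g_m^\top x_a\ge\max_{a'\in A_m(x)}g_m^\top x_{a'}-\varepsilon_m\}$.
>
> In the remaining rounds, of which there are at least $L/2$, pull any arm of $A_J(x)$.

Because of the lag, each user explores a wider set of arms than it needs. This makes its log useful to later users whose estimates differ slightly.

### 2.3 Learn Candidates from Finished Users

For each level $m$, we process the finished users by mixing past posteriors [Bousquet and Warmuth, 2002]. Let $w_0$ be uniform on $\mathcal G$. For $v=1,2,\dots$, define
$$\bar w_v=\frac{w_0+\dots+w_{v-1}}{v},\qquad w_v(b)\propto\bar w_v(b)\exp\Big(-\tfrac14\sum_t(r_t-b^\top\phi_t)^2\Big).$$
The sum is over the recorded rounds of step 1 in stage $m$ of user $v$. Draw $b_{v,m}\sim w_v$ once.

The level-$m$ *candidates* for user $u$ are the pairs $(b_{v,m},W_m^v)$ with $v\le s(u)$, where $W_m^v$ is the map that $v$ probed. We add a default candidate with vector $0$ and all arms.

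### 2.4 Select and Test Candidates for New Users

Consider step 1 of stage $m$, and abbreviate $b_{v,m}$ to $b_v$. Candidate $v$ *covers* $x$ if $A_m(x)\subseteq W_m^v(x)$. Round $t$ is *usable for* $v$ if $v$ covers $x_t$ and $a_t\in A_m(x_t)$. Define
$$\mathrm{miss}_v=\frac{\varepsilon_m^2}{K}\,\#\{t:v\text{ does not cover }x_t\},$$
$$\mathrm{score}_v=\mathrm{miss}_v+\max_{v'}\sum_{t\text{ usable for }v\text{ and }v'}\big[(r_t-b_v^\top\phi_t)^2-(r_t-b_{v'}^\top\phi_t)^2\big].$$
The maximum is over all candidates, including $v$. Selection by pairwise comparisons is classical; see Birgé [2006].

Let $\Pi_v$ project onto the column space of the feature matrix of the rounds usable for $v$. Let $\mathbf e_v$ be the vector of residuals $r_t-b_v^\top\phi_t$ on those rounds. The test value is
$$\mathrm{test}_v=\mathrm{miss}_v+\|\Pi_v\mathbf e_v\|^2-\hat\sigma^2\operatorname{rank}\Pi_v .$$
Here $\hat\sigma^2$ is the usual unbiased variance estimate from ordinary least squares on the user's first $n_0\ge2d$ rounds.

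## 3 Theoretical Analysis

All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ are absolute.

**Theorem 1 (stationary contexts).** *Fix any schedule and let*
$$F=\sqrt L\,\big(U+\sqrt{NdU}+\sqrt d\,\alpha_N\big).$$
*Every frozen algorithm has regret $\Omega(F)$ on some instance with stationary contexts. Algorithm 1 has regret $O(\sqrt K\,\ell^{5/2}F)$ on every such instance.*

**Theorem 2 (drifting contexts).** *Fix any schedule and let*
$$F'=\sqrt L\,\Big(U+\max_{N\le k\le U}\alpha_k\sqrt{Nd/k}\Big).$$
*Every frozen algorithm has regret $\Omega(F')$ on some instance with drifting contexts. Some frozen algorithm that knows the schedule has regret $O(\sqrt K\,\ell^{3/2}F')$ on every such instance.*

Since $\alpha_U=U$, the quantity $F$ retains only the endpoints $k=N$ and $k=U$ of the maximum in $F'$.

**Theorem 3 (triggered retraining).** *Suppose that users come one at a time.*

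*(a) With stationary contexts, $O(N\log U)$ triggered batches suffice for regret $O\big(\sqrt{KL}\,\ell^{5/2}(U+\sqrt{NdU})\big)$. Every algorithm has worst-case regret $\Omega\big(\sqrt L(U+\sqrt{NdU})\big)$. With at most $N/8$ batches, its worst-case regret is $\Omega(U\sqrt{dL})$.*

*(b) With drifting contexts, every algorithm that uses at most $B$ triggered batches has worst-case regret $\Omega\big(U\sqrt L\,(1+\sqrt{d\min\{1,N/B\}})\big)$.*

### 3.1 Proofs of the Lower Bounds

We use a standard hypercube problem; compare Chu et al. [2011]. It has $q\le d$ coordinates and a sample budget $T\ge L$. The parameter is $\Delta\theta$, where $\theta$ is uniform on $\{\pm1\}^q$ and $\Delta=\frac12\sqrt{q/T}$. Each context picks a uniform coordinate $i$ and offers the arms $e_i$ and $-e_i$, with duplicates if $K>2$. The noise variance is $1$. A class vector assembled from such problems on disjoint coordinates has squared norm at most $d^2/(4L)\le1$.

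Suppose the learner has observed at most $T$ rounds of this problem and has no other source of information on $\theta$. Either arm reveals $\Delta\theta_i$ plus noise. Flipping one sign therefore changes the law of the observations by KL divergence at most $2T\Delta^2/q=1/2$. By Pinsker's inequality, the next pull is wrong with probability at least $1/4$. Hence
$$\text{the expected gap of the next pull is at least }\Delta/2=\tfrac14\sqrt{q/T}.\tag{1}$$
The instances below are random, and averaging yields a fixed instance.

**Proof (terms that every algorithm pays).** Take $q=1$ and $T=L$, and assign each user independently to one of the two classes $\pm\Delta e_1$. By (1), the regret is $\Omega(U\sqrt L)$.

Next give each class an independent problem with $q=d$ and $T=L\lceil U/N\rceil$, and divide the users evenly among the classes. By (1), the regret is $\Omega(\sqrt{NdUL})$. Both instances are stationary. ∎

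**Proof (Theorem 1, lower bound).** There are $N-1$ disjoint antichains that together contain at least $\alpha_N/2$ users. Give each its own class and an independent problem with $q=d$ and $T=L$. All other users get the class vector $0$ and the same context distribution.

Let $u$ belong to one of these antichains. No user among $1,\dots,s(u)$ belongs to the same antichain, and the logs of these users do not depend on later users. So the snapshot of $u$ is independent of its $\theta$. By (1), $u$ has regret at least $\sqrt{dL}/4$. ∎

**Proof (Theorem 2, lower bound).** Terms with $k>Nd$ are at most $U\sqrt L$, so let $N\le k\le Nd$. Put
$$q=\lfloor d/\lceil k/N\rceil\rfloor\ge Nd/(4k).$$
Each class has room for $\lceil k/N\rceil$ disjoint blocks of $q$ coordinates. Take $k$ disjoint antichains containing $\alpha_k$ users. Give each its own pair of class and block, carrying an independent problem with $T=L$. All other users get zero features. As before, every user in these antichains has regret at least $\sqrt{qL}/4$. ∎

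**Proof (Theorem 3, remaining lower bounds).** Let $8B\le k\le U$. Form $k$ consecutive groups of $n=\lfloor U/k\rfloor$ users, and place the leftover users last. Give the groups independent problems with $T=L$.

For a given group, consider the run in which retraining is disabled between its first and last users. In that run the group's total gap is at most $2\Delta nL$, and by (1) its mean is at least $\Delta nL/2$. The real run agrees with it unless a retraining falls inside the group. The probabilities of these exceptions sum to at most $B$. The regret is therefore at least
$$\Delta nL(k/2-2B)=\Omega(U\sqrt{qL}).$$

For (a), take $k=N$, $q=d$, and one class per group.

For (b), take $k=\max\{N,8B\}$ and the blocks of the previous proof. If $k>\min\{U,Nd\}$, the claim already follows from the terms that every algorithm pays. ∎

### 3.2 Proofs of the Upper Bounds for Stationary Contexts

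Each user's behavior depends only on users with smaller indices. We may therefore generate the sessions one after another. Conditional on earlier users and earlier steps, the rounds of any probing step are i.i.d.

**Lemma 1.** *Consider $n$ probing rounds of a user with vector $\beta$. Let $I_t\in\{0,1\}$ be a fixed function of $(x_t,a_t)$ that vanishes on unrecorded rounds. For a fixed $b$ in the unit ball, put*
$$X(b)=\sum_tI_t\big[(r_t-b^\top\phi_t)^2-(r_t-\beta^\top\phi_t)^2\big],\qquad \mathrm{err}(b)=n\,\mathbb E\big[I_t((b-\beta)^\top\phi_t)^2\big].$$
*Then $\mathbb Ee^{-X(b)/4}\le e^{-\mathrm{err}(b)/16}$. For any $\lambda>0$, with probability at least $1-2e^{-\lambda}$,*
$$\mathrm{err}(b)/4-4\lambda\le X(b)\le4\,\mathrm{err}(b)+4\lambda.$$

*Proof.* A summand equals $z^2-2z\xi$, where $z=I_t(b-\beta)^\top\phi_t\in[-2,2]$ and $\xi$ is the noise. Given $z$,
$$\mathbb Ee^{-(z^2-2z\xi)/4}\le e^{-z^2/8}\le1-z^2/16,\qquad \mathbb Ee^{(z^2-2z\xi)/4}\le e^{3z^2/8}\le1+z^2.\tag{2}$$
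Average over $z$, multiply over the rounds, and apply Markov's inequality. ∎

We also use three standard bounds, each of which fails with probability $O(e^{-\ell})$:

- A sum $S$ of independent variables in $[0,4]$ satisfies $\mathbb ES/2-O(\ell)\le S\le2\,\mathbb ES+O(\ell)$.
- A standard Gaussian has absolute value at most $\sqrt{2\ell}$.
- A $\chi^2_\nu$ variable is within $2\sqrt{\nu\ell}+2\ell$ of $\nu$ [Laurent and Massart, 2000].

We apply Lemma 1 with $\lambda=\ell$, except after an alarm, where we take $\lambda=\ell+\ln|\mathcal G|$ and a union bound over $\mathcal G$. Each application below is indexed by a user, a level and at most two candidates. All of them therefore hold together with probability $1-O(1/(UL))$. We work on this *good event*; its complement adds $O(1)$ to the regret.

For a user $u$ with vector $\beta$, define
$$D_m(b,b')=\frac{n_m}{K}\,\mathbb E_x\min\Big\{\varepsilon_m^2,\ \max_{a\in A_m(x)}((b-b')^\top x_a)^2\Big\}.$$
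Write $D_m^u=D_m(g_m,\beta)$ and
$$Z_u=\sum_{m<J}\big(D_m^u+\tau\,\mathbf 1\{\text{alarm in stage }m\}\big).$$
The *defect* of candidate $v$ in stage $m$ is
$$\delta_v=\frac{n_m}{K}\,\mathbb E_x\Big[\varepsilon_m^2\mathbf 1\{v\text{ does not cover }x\}+\mathbf 1\{v\text{ covers }x\}\sum_{a\in A_m(x)}((b_v-\beta)^\top x_a)^2\Big].$$
Let $\delta_m^*$ be the smallest defect.

**Lemma 2.** *For an absolute constant $C_1$ that does not depend on $\kappa$,*
$$D_m^u+\tau\,\mathbf 1\{\text{alarm in stage }m\}\le C_1\min\{\tau,\ \delta_m^*+\Lambda\}.$$
*In particular, $Z_u\le C_1J\tau$.*

*Proof.* We first analyze the selection. Let $v^*$ attain $\delta_m^*$, and let $v$ have the lowest score. Every comparison in a score has the form $X(b)-X(b')$, where $I_t$ indicates the rounds usable for both candidates. Lemma 1 and the bound for sums give $\mathrm{score}_{v^*}\lesssim\delta_m^*+\Lambda$.

Both terms of $\mathrm{score}_v$ are nonnegative, so each is $O(\delta_m^*+\Lambda)$. The first term gives
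$$(n_m\varepsilon_m^2/K)\Pr(v\text{ does not cover }x)\lesssim\delta_m^*+\Lambda.$$
The second term, with $v'=v^*$, gives $\mathrm{err}(b_v)\lesssim\delta_m^*+\Lambda$ on the rounds usable for both. Splitting the contexts according to whether both candidates cover them, we obtain
$$D_m(b_v,\beta)\lesssim\delta_m^*+\Lambda.\tag{3}$$

We next analyze the test of an arbitrary candidate $v$. Write $\mathbf e_v=\boldsymbol\xi-\mathbf z$, where $\boldsymbol\xi$ is the noise and $z_t=(b_v-\beta)^\top\phi_t$. The vector $\mathbf z$ lies in the range of $\Pi_v$, so
$$\|\Pi_v\mathbf e_v\|^2=\|\mathbf z\|^2-2\mathbf z^\top\boldsymbol\xi+\|\Pi_v\boldsymbol\xi\|^2 .$$
Given the contexts and probes, $\boldsymbol\xi$ has independent $\mathcal N(0,\sigma^2)$ entries. Hence $|2\mathbf z^\top\boldsymbol\xi|\le\|\mathbf z\|^2/2+4\ell$, and $\|\Pi_v\boldsymbol\xi\|^2$ is within $O(\sqrt d\,\ell)$ of $\sigma^2\operatorname{rank}\Pi_v$. The estimate $\hat\sigma^2$ has at least $d$ degrees of freedom, so $d|\hat\sigma^2-\sigma^2|\lesssim\sqrt d\,\ell$.

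Finally, $\mathbb E[\mathrm{miss}_v+\|\mathbf z\|^2]=\delta_v$, and the bound for sums applies to both terms. For $C_0$ large enough we get
$$\delta_v/4-\tau/2\le\mathrm{test}_v\le4\delta_v+\tau/2.\tag{4}$$

There are now three cases.

- If the stage is tested and raises no alarm, then $\delta_m^*\le6\tau$ by (4), and (3) suffices.
- If the stage is not tested, then $\varepsilon_m<8R'/L$. So $D_m^u\le R\varepsilon_m/K\lesssim\tau$, and (3) also holds.
- If there is an alarm, then $\delta_m^*>\tau/8$ by (4). Compare $g_m$ with the net point nearest to $\beta$ on the $n'_m$ new rounds. Lemma 1 gives $\mathrm{err}(g_m)\lesssim d\Lambda$ for that sample. Thus $D_m^u\lesssim(R/R')\,d\Lambda\lesssim\tau$. ∎

Call a context *accurate at level* $j$ if $|(g_j-\beta)^\top x_a|\le\varepsilon_j/4$ for all $a\in A_j(x)$. Let $p_j^u$ be the probability that a fresh context is not accurate at level $j$. By the definition of $D_j^u$,
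$$p_j^u\le16KD_j^u/(R\varepsilon_j).\tag{5}$$
Let $\mathrm{Reg}_u$ be the sum, over the rounds of user $u$, of the expected gap conditional on the past.

**Lemma 3.** *If $x$ is accurate at every level $0\le j<m$, then*
$$\{a:\mathrm{gap}(a)\le\varepsilon_m\}\subseteq A_m(x)\subseteq\{a:\mathrm{gap}(a)\le3\varepsilon_m\}.\tag{6}$$
*Moreover, $\mathrm{Reg}_u\lesssim JR+KLZ_u/R$.*

*Proof.* For $m\le0$, (6) holds because gaps are at most $2$. Suppose it holds for $m$ and that $x$ is accurate at level $m$. Then $A_m(x)$ contains an optimal arm, and the gaps estimated by $g_m$ within $A_m(x)$ are correct to within $\varepsilon_m/2$. Step 4 therefore keeps every arm with gap at most $\varepsilon_m/2$, and keeps no arm with gap above $3\varepsilon_m/2$. This proves (6).

If the first inaccurate level of $x$ is $j<m$, then $A_m(x)\subseteq A_j(x)$ contains only arms with gap at most $3\varepsilon_j$. By (5),
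$$\mathbb E_x\max_{a\in A_m(x)}\mathrm{gap}(a)\le3\varepsilon_m+3\sum_j\varepsilon_jp_j^u\le3\varepsilon_m+48KZ_u/R.$$
The last term contributes at most $48KLZ_u/R$ over the session. The first term contributes $3\cdot2^\kappa R$ per stage, $3\cdot2^\kappa R'$ per alarm, and at most $3L\varepsilon_J\le24R$ at the end. Since $R'\lesssim KL\tau/R$, the alarms are also charged to $Z_u$. ∎

The quality of the candidates produced by user $v$ is measured by
$$y_{v,m}=\frac{n_m}{K}\,\mathbb E_x\sum_{a\in W_m^v(x)}((b_{v,m}-\beta_{c_v})^\top x_a)^2,\qquad Y_v=\sum_{m<J}y_{v,m}.$$
The next lemma shows that one user's mistakes shrink when they are passed to a later user.

**Lemma 4.** *For a suitable absolute constant $\kappa$, if $u$ sees $v$ and $c_u=c_v$, then*
$$Z_u\le Z_v/4+O(Y_v+J\Lambda).$$

*Proof.* Suppose $x$ is accurate for both users at all levels up to $m-\kappa+1$. By (6),
$$A_m^u(x)\subseteq A^u_{m-\kappa+2}(x)\subseteq\{a:\mathrm{gap}(a)\le\tfrac34\varepsilon_{m-\kappa}\}\subseteq A^v_{m-\kappa}(x)=W_m^v(x).$$
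So $v$ covers $x$. By (5), the smallest defect for $u$ satisfies
$$\delta_m^*\le y_{v,m}+16\sum_{0\le j\le m-\kappa+1}2^{j-m}(D_j^u+D_j^v).$$
Sum over $m$ and apply Lemma 2 to get
$$Z_u\le C_1\big(Y_v+J\Lambda+2^{6-\kappa}(Z_u+Z_v)\big).$$
Choose $\kappa$ with $C_12^{6-\kappa}\le1/5$ and rearrange. ∎

**Lemma 5.** *Every set $S$ of users of one class satisfies $\sum_{v\in S}Y_v\lesssim J\Lambda(d+|S|)$.*

*Proof.* Fix a level $m$. Let $X_v$ be the quantity of Lemma 1 on the sample that defines $w_v$. Write $w_v(b)=\bar w_v(b)e^{-X_v(b)/4}/H_v$, where $H_v$ is the normalizing constant. As in Zhang [2006], we bound an exponential moment:
$$\mathbb E\big[H_ve^{y_{v,m}/16}\big]=\mathbb E\sum_b\bar w_v(b)\,e^{-X_v(b)/4+\mathrm{err}(b)/16}\le1 .$$
By Markov's inequality, we may include $y_{v,m}\le16\ln(1/H_v)+16\ell$ in the good event.

Let $b^\circ$ be the net point nearest to the class vector. Lemma 1 gives $X_v(b^\circ)\le4+4\ell$. List $S$ as $v_1<v_2<\cdots$ and set $v_0=0$. Then
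$$w_{v_i}(b^\circ)\ge\frac{w_{v_{i-1}}(b^\circ)\,e^{-1-\ell}}{U\,H_{v_i}}.$$
These weights start at $1/|\mathcal G|$ and never exceed $1$. Hence
$$\sum_{v\in S}\ln(1/H_v)\le\ln|\mathcal G|+|S|(\ln U+1+\ell).$$
Summing over the levels proves the lemma. ∎

**Proof (Theorem 1, upper bound).** We split each class into generations. Set $t_0=0$. Let $S_i$ consist of the first $2^i$ users of the class with $s(u)\ge t_i$, and let $t_{i+1}=\max S_i$. If there are fewer than $2^i$ such users, let $S_i$ contain all of them, set $t_{i+1}=\infty$, and stop.

Generation $i$ consists of the users of the class with $t_i\le s(u)<t_{i+1}$. It contains $S_i$, so there are $O(\log U)$ generations. Call the members of $S_i$ *early* and the rest of the generation *late*.

Let $z_i$ be the largest $Z_u$ among users of the class with $s(u)\ge t_i$. By Lemma 2, $z_0\lesssim J\Lambda d$. A user with $s(u)\ge t_{i+1}$ sees all of $S_i$. By Lemma 5, some $v\in S_i$ has $Y_v\lesssim J\Lambda(d2^{-i}+1)$. Lemma 4 then gives
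$$z_{i+1}\le z_i/4+O\big(J\Lambda(d2^{-i}+1)\big).$$
By induction, $z_i\lesssim J\Lambda(d2^{-i}+1)$. Summing over generations and classes,
$$\sum_{u\text{ early}}Z_u\lesssim J\Lambda(Nd\log U+U).\tag{7}$$

The late users of generation $i$ satisfy $s(u)<t_{i+1}<u$, so they form an antichain. For each $i$, the $N$ classes therefore have at most $\alpha_N$ late users in total. By Lemma 2,
$$\sum_{u\text{ late}}Z_u\lesssim J\tau\alpha_N\log U .$$
Lemma 3 now bounds the regret by a constant times
$$UJR+\frac{KLJ\log U}{R}\big(\Lambda(Nd+U)+\tau\alpha_N\big).$$
Substitute $R$ and $\tau$, and use $\rho U\le U+\sqrt{NdU}$, $Nd/\rho\le\sqrt{NdU}$ and $J\le\ell$. ∎

**Proof (Theorem 3, upper bound).** After user $u$ finishes, the trigger computes
$$V_u=\sum_{m<J}\big(\hat D_m(g_m,b_{u,m})+\tau\,\mathbf 1\{\text{alarm in stage }m\}\big).$$
Here $\hat D_m$ is the empirical version of $D_m$ on the user's last $n_m$ contexts. Those contexts are independent of $A_m$, $g_m$ and $b_{u,m}$, so the bound for sums applies. Also $\sqrt{D_m}$ satisfies the triangle inequality, and $D_m(b_{u,m},\beta_{c_u})\le y_{u,m}$. Therefore
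$$Z_u\lesssim V_u+Y_u+J\Lambda,\qquad V_u\lesssim Z_u+Y_u+J\Lambda.\tag{8}$$

Start a new batch whenever the sum of $V_u$ over the current batch reaches $\Theta=J\Lambda(d+U/N)$. By Lemma 5, $\sum_u(Y_u+J\Lambda)\lesssim N\Theta$.

The generations above were defined pathwise, so (7) still holds. The late users of one generation satisfy $s(u)<t_{i+1}<u$, and so they lie in a single batch. Excluding the last user of that batch, their values $V_u$ sum to less than $\Theta$. That last user has $Z_u\lesssim J\tau\le\Theta$.

There are $O(N\log U)$ generations over all classes. By (7) and the first part of (8), $\sum_uZ_u\lesssim N\Theta\log U$, and Lemma 3 gives the regret bound. The second part of (8) gives $\sum_uV_u\lesssim N\Theta\log U$, so there are $O(N\log U)$ batches. Imposing this number as a hard limit changes nothing on the good event. ∎

### 3.3 Proof of the Upper Bound for Drifting Contexts

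We use two published results.

- **Foster and Rakhlin [2020].** For $\gamma>0$ and predicted means $f\in[-1,1]^K$, there is a distribution $p$ on the arms such that, for all $\mu\in[-1,1]^K$,
$$\mathbb E_{a\sim p}\big[\max_{a'}\mu_{a'}-\mu_a\big]\le\frac{2K}{\gamma}+\frac\gamma4\,\mathbb E_{a\sim p}(f_a-\mu_a)^2 .$$
- **Greene and Kleitman [1976].** For every $k$, a finite partial order has a partition $\mathcal P_k$ into chains with $\sum_{Q\in\mathcal P_k}\min\{|Q|,k\}=\alpha_k$.

**Proof (Theorem 2, upper bound).** Each user of a chain sees all earlier users of that chain. So a frozen algorithm can run one sequential learner along each chain of a partition.

Consider a chain of $n$ users. Let $\mathcal H$ be the set of maps from its users to $\mathcal G$ that take at most $N$ values. Then $\ln|\mathcal H|\lesssim\ell(d\min\{n,N\}+n)$. Weight each map by $\exp(-\frac14\times\text{its cumulative squared loss})$. Let $f$ be the weighted mean prediction, and draw the arm from the corresponding $p$.

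Let $\Psi$ be the average over $\mathcal H$ of $e^{-X/4}$, where $X$ is the cumulative squared loss in excess of that of the true vectors. By (2) and Jensen's inequality, each round decreases $\mathbb E\ln\Psi$ by at least $\mathbb E(f_a-\mu_a)^2/16$. The map that sends each user to its nearest net point shows that $\mathbb E\ln\Psi\ge-\ln|\mathcal H|-n$ at the end. So the total expected squared error is at most $16(\ln|\mathcal H|+n)$. Optimizing $\gamma$ bounds the regret on the chain by
$$O\Big(\sqrt{KL\ell}\,\big(n+\sqrt{dn\min\{n,N\}}\big)\Big).\tag{9}$$

It remains to choose the partition. Consider $k=N,2N,4N,\ldots\le U$. Assign each user to the largest such $k$ for which its chain in $\mathcal P_k$ has length at least $k$. At most $\alpha_N$ users are unassigned, and we treat each as a chain of length one.

The users assigned to $k$ lie in at most $\alpha_k/k$ chains. Their number is at most $\alpha_{2k}\le2\alpha_k$, because their chains in $\mathcal P_{2k}$ are shorter than $2k$. By Cauchy–Schwarz, the resulting subchains $Q$ satisfy
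$$\sum_Q\sqrt{Nd|Q|}\le\alpha_k\sqrt{2Nd/k}.$$
Summing (9) over all chains and the $O(\log U)$ values of $k$ proves the theorem. ∎

### 3.4 Comparison

Any fixed schedule of $B\le U$ batches has $\alpha_k\ge U\min\{1,k/B\}$. Nearly equal batches attain this within a factor of two. Table 1 lists the consequences.

| Contexts | Retraining times | Minimax regret per user | Batches for regret about $\sqrt L$ |
|---|---|---|---|
| Stationary | Fixed | $\sqrt L\,(1+\sqrt d\min\{1,N/B\})$ | $N\sqrt d$ |
| Stationary | Triggered | $\sqrt{dL}$ if $B\le N/8$; $\sqrt L$ with $O(N\log U)$ batches | $N$ |
| Drifting | Fixed or triggered | $\sqrt L\,(1+\sqrt{d\min\{1,N/B\}})$ | $Nd$ |

*Table 1: Rates up to logarithmic factors, for fixed $K$, $L\ge d^2$ and $U\ge Nd$. The last column assumes that $d$ exceeds those factors; otherwise no training is needed.*

None of these rates improves as $U$ grows, so more users cannot make up for too few retrainings. Doubling schedules fail in this problem, since one batch contains a constant fraction of the users.

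For interleaved users, suppose the model is retrained whenever a session ends and at most $w\le U/N$ sessions are open at once. Then $\alpha_k\le\min\{kw,U\}$. With stationary contexts, freezing adds at most about $Nw\sqrt{dL}$ to the regret. With drifting contexts, it multiplies the learning term $\sqrt{NdUL}$ by at most about $\sqrt w$. Both costs are unavoidable when users arrive in waves of $w$.

Finally, following $N$ frozen policies, as phase 2 of LCB does with EXP3 or EXP4.P, falls short of the first row when $L$ is large. Suppose $K=2$, the policy is picked before each context is seen, and $q=\lceil8\ln(2N)\rceil\le d$. Use the antichain instance of Theorem 1 on $q$ coordinates, with $\Delta=q^{-1/2}$. By Hoeffding's inequality, each frozen policy errs with frequency below $1/4$ with probability at most $e^{-q/8}\le1/(2N)$. With probability at least $1/2$ none does, so a user of a new class has regret $\Omega(L/\sqrt q)$. Such a method has regret $\Omega(\min\{1,N/B\}\,L/\sqrt{\ln N})$ per user. The number of batches it needs thus grows like $\sqrt L$, whereas that of Algorithm 1 does not.

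## 4 Conclusion

We determined the minimax regret of frozen latent contextual bandits for every fixed schedule, up to logarithmic factors and a factor $\sqrt K$, under the assumptions of Section 2.1. The resulting retraining thresholds are about $N$, $N\sqrt d$ and $Nd$.

The lower bounds on the cost of freezing use an unfavorable order of classes, and they assume that training uses finished sessions only. They do not settle the case of i.i.d. classes or of training on partial logs. The sharp dependence on $K$ and the existence of efficient algorithms with these rates also remain open.
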